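\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newcommand{\A}{\mathcal{A}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cc}{\,\|\,}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\title{The Exact Privacy--Utility Trade-off of Reinforcement Learning\\ for Population Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Reinforcement Learning (RL) agents that control a population for $T$ steps and observe, at each step, the status histogram of $N$ sampled individuals. One individual may contribute to every histogram, and the whole action sequence must be $(\epsilon,\delta)$-differentially private. We determine the best attainable reward exactly in the limit $T/N^2\to\kappa$. It is given by a control problem in which a policy pays for the Fisher information that its actions carry about the state, averaged over the states it visits. For episodic processes we assume only that every status has prevalence bounded away from zero; the dynamics may be hidden, non-Markov and discontinuous. A mixing condition extends the result to processes without resets. The upper bound on the reward holds for every private agent, even one with unlimited memory and full knowledge of the process, and comes from a fingerprinting attack that loses no constant factor. The bound is attained by a single learning algorithm that does not know the process and is private on all inputs. It follows that regret is sublinear whenever $T=o(N^2)$. In smooth two-action problems, privacy costs $\Theta(\kappa^2)$ per step for small $\kappa$, whereas privatizing each state costs $\Omega(\kappa)$ whichever mechanism is used.
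\end{abstract}

\section{Introduction}

A public health authority that adjusts its interventions to test results reveals something about the people tested each time it acts. The same holds for a platform that counters misinformation and for an operator that contains malware. When such decisions are delegated to an RL agent, Differential Privacy (DP) is a natural requirement. It is also a demanding one, because the same person can influence the agent's observations for as long as the agent runs.

\citet{YN24} formulated this problem as RL for \emph{population processes}. They privatize each observed histogram, pass the result to an ordinary RL algorithm, and account for privacy by composition. Their bound on the resulting value error tends to zero only if the privacy budget \emph{per step} tends to infinity, so it does not settle what is possible with a fixed total budget. They ask for sublinear regret, for guarantees without their regularity assumptions, and whether one gains by going beyond state privatization. We address these questions by computing the optimal trade-off between privacy and reward for each process.

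\subsection{Related Work}

Most work on private RL assigns each episode to a different user \citep{VBKW20,QW23,HZ26}. Privacy then constrains learning, but a policy that has been learned can be executed for free. In a population process, executing even a known policy consumes privacy. The relevant model is adaptive continual release \citep{JRSS23}, with an individual allowed to affect every step.

Fingerprinting arguments show that answering $T$ counting queries accurately requires a sample of order $\sqrt T$ \citep{BUV18,DSSUV15,SU16}. These are worst-case bounds and lose at least constant factors. Sharp constants have been obtained for mechanisms that add data-independent noise, where Fisher information plays a central role \citep{DSZ21,AAC23}. Most recently, \citet{WBP26} showed that Gaussian noise is asymptotically optimal within this class. Their lower bound, like ours, is an average of Gaussian privacy curves. The restriction to additive noise matters here, since we show that such noise is far from optimal for control. Fisher information has also been postulated as a measure of privacy \citep{FS19} and as a cost of attention \citep{HW21}. We derive it from the definition of DP.

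Data-dependent accounting charges less for answers that are stable \citep{PSM18,CL23}. The closest precursor of our algorithm is the target-charging technique of \citet{CL23}, which has a constant-factor overhead. We also use the idea of a privacy filter \citep{RRUV16,ST22}. Lemma~\ref{lem:clt} is a form of the central limit theorem for DP \citep{DRS22}, of which \citet{TKRH26} give a fully adaptive version. Our attack borrows correlation with a score from fingerprinting, and independent hidden coins from privacy auditing \citep{SNJ23}. We know of no earlier exact characterization of private control over all agents.

\subsection{Contributions}

We answer two questions.
\begin{enumerate}
\item What is the largest reward that a private agent can collect in a given population process?
\item Can this reward be reached without knowing the process, and does state privatization reach it?
\end{enumerate}

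For the first question, let $V(B)$ be the best average reward of a policy whose \emph{Fisher cost} is at most $B$ per step (\S~\ref{sec:cost}). Let $\delta_\epsilon(\mu)$ be the privacy curve of a Gaussian mechanism with signal-to-noise ratio $\mu$. We prove that if $T/N^2\to\kappa>0$, the best average reward of an $(\epsilon,\delta)$-private agent converges to
\begin{equation}\label{eq:intro}
\sup\big\{\,\E\,V(M^2/\kappa)\;:\;M\ge0\text{ a random variable},\ \E\,\delta_\epsilon(M)\le\delta\,\big\}.
\end{equation}
The precise statements are Theorems~\ref{thm:episodic} and~\ref{thm:continuing}. The main difficulty is the upper bound. An agent may correlate its randomness over time, and it may test whether its input looks genuine. We construct an attack under which the agent's input has \emph{exactly} its true law, and which still extracts all of the Fisher information that the agent uses.

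For the second question, we give one algorithm that attains \eqref{eq:intro} in every process. It has sublinear regret when $T=o(N^2)$. Theorem~\ref{thm:rates} shows that this threshold is sharp in smooth two-action problems, and that state privatization loses more than necessary there by a factor of order at least $1/\kappa$.

\section{Preliminaries}

\subsection{Policies and Causal Kernels}

Fix a finite action set $\A$ and a horizon $H$. We use the causal conditioning notation of \citet{Kra98}. A \emph{causal kernel} on $\mathcal X^H$ is a family of probability measures $F(\cdot\cc a)$, $a\in\A^H$, under which the law of $x_{1:h}$ depends only on $a_{1:h-1}$. Causal kernels are exactly the behaviours of a randomized party that outputs $x_h$ after seeing $a_{1:h-1}$. If $F,F'$ are causal and $\lambda F'\le F$ for some $\lambda\in[0,1)$, then $(F-\lambda F')/(1-\lambda)$ is causal.

A \emph{policy} is a family of distributions $\pi(\cdot\cc x)$ on $\A^H$ under which the law of $a_{1:h}$ depends only on $x_{1:h}$. Equivalently, $\pi(a\cc x)=\prod_h\pi_h(a_h\mid x_{1:h},a_{1:h-1})$. Mixtures of policies are policies. We write
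\[
\ip{F}{f}=\sum_{a\in\A^H}\int f(x,a)\,F(dx\cc a),
\]
so that $\ip{F}{\pi f}$ is the expectation of $f$ when $F$ and $\pi$ interact.

\subsection{Histograms}

Each individual has one of $K\ge2$ statuses. Let $d=K-1$, and identify the probability simplex $\Delta$ with a subset of $\R^d$ by dropping the last coordinate. Histograms of $N$ individuals form the set $\St_N=\Delta\cap N^{-1}\mathbb Z^d$. Replacing one individual changes a histogram by $w/N$, where
\[
w\in W=\{e_j-e_k: j,k\in[K]\},\qquad e_K:=0 .
\]
The set $W$ is symmetric and contains $0$. Its convex hull contains the unit $\ell_1$ ball.

Fix $\theta_{\min}>0$, and let $\Theta\subset\Delta$ consist of the distributions giving every status probability at least $\theta_{\min}$. Let $\mathrm{Mult}_N(s\mid\theta)$ be the law of the histogram of $N$ independent draws from $\theta$, and put $\Sigma(\theta)=\mathrm{diag}(\theta)-\theta\theta^\top$. The classical local limit theorem, a consequence of Stirling's formula, states that
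\begin{equation}\label{eq:llt}
\mathrm{Mult}_N(s\mid\theta)=(1+o(1))\,N^{-d}\,\varphi_{\theta,\Sigma(\theta)/N}(s),
\end{equation}
uniformly over $\theta\in\Theta$ and $s\in\St_N$ with $\sqrt N|s-\theta|$ bounded. Here $\varphi$ is the Gaussian density with the indicated mean and covariance.

\subsection{The Gaussian Privacy Curve}

Fix $\epsilon>0$ and $\delta\in(0,1)$. For a standard normal $Z$ with distribution function $\Phi$, define
\[
\delta_\epsilon(\mu)=\E\big(e^{\mu Z-\mu^2/2}-e^\epsilon\big)_+
=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big).
\]
This is the smallest $\delta$ for which $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ are $(\epsilon,\delta)$-indistinguishable \citep{BW18}. It increases from $\delta_\epsilon(0)=0$ to $1$, and its derivative is at most $1/\sqrt{2\pi}$.

\section{Problem Setting}

\subsection{Model}

The following happens at each time $t=1,\dots,T$.
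\begin{enumerate}
\item The population process generates a vector of prevalences $\theta_t\in\Theta$, given its own past and $a_{1:t-1}$.
\item A curator draws $s_t\sim\mathrm{Mult}_N(\cdot\mid\theta_t)$ and passes it to the agent.
\item The agent chooses $a_t\in\A$ and earns $r(s_t,a_t)$.
\end{enumerate}
The reward $r:\Delta\times\A\to[0,1]$ is known and Lipschitz. The agent may be randomized and may remember everything. The law of the process does not depend on $N$. One may think of a sample from a much larger population, or of a fixed panel whose members are conditionally independent given their surroundings. Throughout,
\[
N\to\infty,\qquad T=T(N)\to\infty,\qquad T/N^2\to\kappa\in[0,\infty).
\]
We work under either of two assumptions.

\begin{assumption}[Episodic process]\label{ass:ep}
Time consists of $n=T/H$ episodes of a known length $H$. In each episode, $\theta_{1:H}$ is generated afresh from a fixed causal kernel $p$ on $\Theta^H$.
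\end{assumption}

\begin{assumption}[Continuing process]\label{ass:co}
The prevalence $\theta_t$ is a function of a hidden state $z_t$ in a standard Borel space, and $z_{t+1}\sim P(\cdot\mid z_t,a_t)$. For some $\alpha\in(0,1)$ we have $P(\cdot\mid z,a)\ge\alpha P(\cdot\mid z',a')$ for all $z,z',a,a'$.
\end{assumption}

The kernel $p$ in Assumption~\ref{ass:ep} is arbitrary. Under Assumption~\ref{ass:co}, let $\nu$ be the stationary law of $z_t$ under uniformly random actions. For each $H$, we then let $p$ denote the kernel of $H$ steps started from $z_1\sim\nu$.

\begin{example}[Epidemic control]
Consider the large-population limit of an epidemic whose contact structure and transmission rates are random and unobserved. Actions are quarantine levels, and an episode is a season. The prevalences need not be Markov and need not have a density. If every status is misrecorded as every other status with some fixed positive probability, the recorded prevalences lie in a set $\Theta$, and Assumption~\ref{ass:ep} applies.
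\end{example}

\subsection{Formalizing Privacy for Agents with Memory}

\begin{defn}\label{def:dp}
A world $\beta\in\{+1,-1\}$ is fixed and hidden from an adversary. At each time $t$, having seen $a_{1:t-1}$, the adversary submits $s_t^+,s_t^-\in\St_N$ with $N(s_t^+-s_t^-)\in W$. The agent receives $s_t^\beta$. Let $\Pa^\beta$ be the joint law of the adversary's coins and the actions. The agent is \emph{$(\epsilon,\delta)$-private} if $\Pa^+(E)\le e^\epsilon\Pa^-(E)+\delta$ for every adversary and every event $E$.
\end{defn}

This is the $T$-fold adaptive composition experiment \citep{DRV10} used by \citet{YN24}, except that the agent may keep secret state. It protects an individual who is present at every step of every episode, and it makes no reference to the process. We write $\OPT_N$ for the supremum of $\E\frac1T\sum_t r(s_t,a_t)$ over all $(\epsilon,\delta)$-private agents, including agents designed for the given process.

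\subsection{The Fisher Cost of a Policy}\label{sec:cost}

Call a policy on $\Delta^H$ \emph{regular} if each $\pi(a\cc\cdot)$ is positive and is the restriction of a smooth function. For $w\in W^H$, let $D_w$ be the directional derivative in the whole state sequence. A \emph{perturbation} of $p$ is a causal kernel for $(\theta,w)$ on $(\Delta\times W)^H$ whose $\theta$-marginal is $p$.

\begin{defn}
Let $\bar r(\theta,a)=\frac1H\sum_h r(\theta_h,a_h)$. The \emph{reward} and \emph{Fisher cost} of a regular policy are
\[
R(\pi)=\ip{p}{\pi\bar r},\qquad J(\pi)=\sup_{F}\ \ip{F}{\pi\,(D_w\log\pi)^2},
\]
where $F$ ranges over perturbations of $p$. For $B\in[0,\infty]$ and $\kappa>0$, put
\begin{align*}
V_H(B)&=\sup\{R(\pi):\pi\text{ regular},\ J(\pi)\le HB\},\\
U_H(\kappa,\epsilon,\delta)&=\sup\{\E\,V_H(M^2/\kappa): M\ge0,\ \E\,\delta_\epsilon(M)\le\delta\}.
\end{align*}
Set $U_H(0,\epsilon,\delta)=V_H(\infty)$.
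\end{defn}

\begin{example}
For $H=1$ we have $J(\pi)=\int\max_{w\in W}\sum_a (D_w\pi(a\mid\theta))^2/\pi(a\mid\theta)\;p(d\theta)$. The cost takes the worst case over the individual but only the average over the state.
\end{example}

The functional $R$ is linear. The functional $J$ is convex, because $(y,z)\mapsto y^2/z$ is convex for $z>0$. Hence $V_H(B)$ is the value of a convex program, and $V_H$ is concave and nondecreasing with values in $[0,1]$. For $\lambda\in(0,1]$ we therefore have
\begin{equation}\label{eq:scale}
V_H(B)\le V_H(\lambda B)+1-\lambda,\qquad U_H(\kappa,\epsilon,\delta)\le U_H(\kappa,\epsilon,\lambda\delta)+1-\lambda .
\end{equation}
For the second inequality, replace $M$ by $0$ with probability $1-\lambda$.

\section{Optimal Differentially Private Reinforcement Learning}

The cost $J$ is an average under the true process, while Definition~\ref{def:dp} concerns all inputs. We connect the two with a quantity that the agent can measure on its own input.

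\begin{defn}
A \emph{charge} for a regular policy $\pi$ is a smooth function $c:\Delta^H\times\A^H\to[0,\infty)$ such that
$\ip{F}{\pi(D_w\log\pi)^2}\le\ip{F}{\pi c}$
for \emph{every} causal kernel $F$ on $(\Delta\times W)^H$. The pair $(\pi,c)$ is a \emph{candidate} of length $H$.
\end{defn}

\begin{lemma}[Charges have no overhead]\label{lem:charge}
For every regular $\pi$ and every $\gamma>0$, there is a charge $c$ for $\pi$ with $\ip{p}{\pi c}\le J(\pi)+\gamma$.
\end{lemma}

The proof is in Appendix~\ref{app:privacy}. The set of candidates does not depend on the process. For each length it is a subset of a separable space under the uniform norm, so it has a countable dense subset. Fix a list $(\pi_i,c_i)$, $i\ge1$, with lengths $H_i$. In the episodic case it enumerates such a subset for length $H$. In the continuing case it enumerates the union of these subsets over all lengths.

A \emph{block} of candidate $i$ consists of playing $\pi_i$ for $H_i$ steps. To \emph{record} a number means to store it with fresh $\mathcal N(0,\sqrt T)$ noise added, the variance being $\sqrt T$.

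\begin{algo}[with integer parameter $m\ge2$]\label{alg}\leavevmode
\begin{enumerate}
\item \emph{Trial.} For each $i\le m$, play $\lceil T^{3/4}\rceil$ blocks of candidate $i$. Record the average reward $\bar r(s,a)$ and the charge $c_i(s,a)$ of each block. Let $\hat R_i$ and $\hat C_i$ be the means of these records.
\item \emph{Selection.} Put $\mu_i^2=\frac{T}{N^2H_i}(\hat C_i)_++\frac1m$. Choose $q\ge0$ to maximize $\sum_iq_i\hat R_i$ subject to $\sum_iq_i\le1$ and $\sum_iq_i\delta_\epsilon(\mu_i)\le(1-\frac1m)\delta$. Select candidate $i$ with probability $q_i$.
\item \emph{Control.} Play blocks of the selected candidate and record their charges. Stop when the sum of these records first exceeds $\mu_i^2N^2$.
\end{enumerate}
The agent plays a fixed action after stopping, if no candidate is selected, and in a final incomplete block.
\end{algo}

\subsection{Privacy Analysis}

\begin{theorem}\label{thm:privacy}
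For each $m$ there is an $N_m$, independent of the process, such that Algorithm~\ref{alg} is $(\epsilon,\delta)$-private for all $N\ge N_m$.
\end{theorem}

The records and the trial reveal a vanishing amount of information. During control, the accumulated charge bounds the variance of the privacy loss, which is asymptotically Gaussian. Appendix~\ref{app:privacy} gives the proof.

From now on we let $m=m(N)\to\infty$ so slowly that $N\ge N_m$, and that $m$, $\max_{i\le m}H_i$ and $\max_{i\le m}\|c_i\|_\infty$ are all at most $\log T$. For the finitely many $N$ with no such $m$, the agent plays a fixed action. The resulting agent is private for every $N$ and does not depend on the process.

\subsection{Utility Analysis}

Our main result is the following.

\begin{theorem}\label{thm:episodic}
For every episodic process and every $\kappa\ge0$,
\[
\lim_{N\to\infty}\OPT_N=U_H(\kappa,\epsilon,\delta),
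\]
and the expected average reward of Algorithm~\ref{alg} converges to the same limit.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in Appendix~\ref{app:utility}. Attainability follows from Lemma~\ref{lem:charge} and the law of large numbers.

For the upper bound, the adversary builds two neighbouring histogram sequences in each episode and assigns them to the two worlds by a fair coin. Sampling noise, of size $N^{-1/2}$, leaves enough room to do this without changing the law of the agent's input. The agent therefore earns its usual reward in both worlds.

The adversary smooths the agent's current policy at scale $N^{-3/5}$ and separates the two sequences along a perturbation that nearly maximizes its Fisher cost. It then correlates the coins with the score of the smoothed policy. Conditionally on everything that the agent has seen and done, the coins are independent and nearly fair. The correlation is thus asymptotically $\mathcal N(\pm M^2/2,M^2)$ in the two worlds, where $M^2$ is the accumulated cost divided by $N^2$. Privacy forces $\E\,\delta_\epsilon(M)\le\delta$ in the limit, and concavity bounds the reward by $\E\,V_H(M^2/\kappa)$.
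\end{proof}

\begin{theorem}\label{thm:continuing}
For every continuing process and every $\kappa\ge0$, the limit of $\OPT_N$ exists and is attained by Algorithm~\ref{alg}. There is a constant $C$, depending only on $\alpha$, such that for all $H\ge2$,
\[
\Big|\lim_{N\to\infty}\OPT_N-U_H(\kappa,\epsilon,\delta)\Big|\le\frac{C\log H}{H}.
\]
\end{theorem}

When $\kappa=0$, the upper bounds in both theorems hold for non-private agents too. Hence for $T=o(N^2)$, Algorithm~\ref{alg} has regret $o(T)$ against the best non-private agent that knows the process.

\section{Comparison with State Privatization}

Call an agent \emph{state-privatizing} if it applies one mechanism $\mathcal M$ independently to each histogram, the sequence of outputs is itself $(\epsilon,\delta)$-private, and its actions depend on the data only through these outputs. The mechanism may depend on $N$, $T$ and the process. This class contains the meta algorithm of \citet{YN24}, with any mechanism and any RL algorithm.

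Consider a continuing process with $z_t=\theta_t$ and $\A=\{0,1\}$, whose transition densities on $\Theta$ are bounded above and away from zero. The Bellman operator is then a span contraction \citep[Chapter~3]{HL89}, so the optimality equation
\[
\rho^*+\phi(\theta)=\max_aQ(\theta,a),\qquad Q(\theta,a)=r(\theta,a)+\int\phi\,dP(\cdot\mid\theta,a),
\]
has a bounded solution. Here $\rho^*$ is the optimal average reward without privacy. Let $g=Q(\cdot,1)-Q(\cdot,0)$. We say that the process has a \emph{smooth decision boundary} if $g$ extends to a smooth function, vanishes at some interior point of $\Theta$, and has nonzero gradient at each of its zeros in $\Theta$. A simple instance has $K=2$, independent uniform prevalences, $r(s,1)=s$ and $r(s,0)=1-s$.

\begin{theorem}\label{thm:rates}
Suppose the process has a smooth decision boundary. There are constants $c,C>0$, depending on the process, $r$, $\epsilon$ and $\delta$, such that for every $\kappa>0$,
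\[
c\min\{1,\kappa^2\}\le\rho^*-\lim_{N\to\infty}\OPT_N\le C\min\{1,\kappa^2\}.
\]
Every sequence of state-privatizing agents has expected average reward at most $\rho^*-c\min\{1,\kappa\}+o(1)$.
\end{theorem}

In this limit, a small loss of $\gamma$ per step requires $N\asymp\sqrt T\gamma^{-1/4}$ individuals, while state privatization requires $N\gtrsim\sqrt T\gamma^{-1/2}$. State privatization pays at every step for precision that is useful only near the decision boundary.

\section{Limitations and Future Work}

Our results are limits for fixed $\epsilon$, $\delta$ and process, and we give no rate of convergence. Algorithm~\ref{alg} searches a dense list and is not computationally efficient. Optimizing policies and charges within a parametric class is a natural next step.

The agent sees only histograms. An agent that can follow individual records over time may do better, and our upper bound does not cover it. We also exclude statuses of vanishing prevalence, and populations so small that fluctuations in the sample feed back into the dynamics. Finally, the case $\delta=0$ remains open.

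\appendix
\section*{Appendix}

\section{Privacy Analysis Proofs}\label{app:privacy}

\subsection{Proof of Lemma~\ref{lem:charge}}

Write $f=(D_w\log\pi)^2$. Let $\mathcal F$ be the set of all $\lambda F$ with $\lambda\in[0,1]$ and $F$ a causal kernel on $(\Delta\times W)^H$. It is convex and weakly compact. For $F\in\mathcal F$ and smooth $c\ge0$, put
\[
L(F,c)=\ip{p}{\pi c}+\ip{F}{\pi(f-c)} .
\]
Let $F_1$ be the $\theta$-marginal of $F$. If $F_1\le p$ fails, then $\inf_cL(F,c)=-\infty$. If $F_1\le p$, adding the measure $p-F_1$ at $w=0$ turns $F$ into a perturbation of $p$, so $L(F,0)\le J(\pi)$. Thus $\sup_F\inf_cL\le J(\pi)$.

The function $L$ is affine and continuous in each variable, both domains are convex, and $\mathcal F$ is compact. By the minimax theorem \citep{Sion58}, the supremum and infimum commute. Hence some $c_0$ satisfies $\sup_FL(F,c_0)\le J(\pi)+\gamma$. Set
\[
c=c_0+\sup_{F\in\mathcal F}\ip{F}{\pi(f-c_0)} .
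\]
The added constant is nonnegative because $0\in\mathcal F$. Since $\ip{F}{\pi}=1$ for every causal kernel $F$, the function $c$ is a charge, and $\ip{p}{\pi c}=\sup_FL(F,c_0)$. \qed

\subsection{A Martingale Bound}

\begin{lemma}\label{lem:clt}
Let $X_1,\dots,X_n$ be martingale differences with $|X_b|\le C/N$ and $n\le CN^2$. Let $v_b$ be their conditional variances, and put $\Lambda=\prod_b(1+X_b)$. If $\Pa(\sum_bv_b>\mu^2+\gamma)\le\gamma$ for some $\gamma>0$, then
\[
\E(\Lambda-e^\epsilon)_+\le\delta_\epsilon(\mu)+\sqrt\gamma+e^\epsilon\gamma+O(1/N),
\]
where the implied constant depends only on $C,\gamma,\epsilon$.
\end{lemma}

\begin{proof}
Since $\E\Lambda=1$, the left side equals $1-\E\min\{\Lambda,e^\epsilon\}$. Replace $X_b$ by zero whenever $\sum_{k\le b}v_k>\mu^2+\gamma$. This rule is predictable and changes $\E\min\{\Lambda,e^\epsilon\}$ by at most $e^\epsilon\gamma$. We may therefore assume $\sum_bv_b\le\mu^2+\gamma$.

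Let $u(x,v)=\E\min\{e^{x+\sqrt vZ-v/2},e^\epsilon\}$. It satisfies $2u_v=u_{xx}-u_x$, and each of its derivatives is bounded on $\{v\ge\gamma\}$. Jensen's inequality gives $u(x,v)\le\min\{e^x,e^\epsilon\}$. Put
\[
Y_b=u\Big(\sum_{k\le b}\log(1+X_k),\ \mu^2+2\gamma-\sum_{k\le b}v_k\Big).
\]
By Taylor expansion, the conditional mean of $Y_b-Y_{b-1}$ is $v_b(u_{xx}/2-u_x/2-u_v)+O(N^{-3})=O(N^{-3})$. Hence
\[
\E\min\{\Lambda,e^\epsilon\}\ge\E Y_n=1-\delta_\epsilon\big(\sqrt{\mu^2+2\gamma}\big)+O(1/N).
\]
The bound on the derivative of $\delta_\epsilon$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:privacy}}

Fix $m$. All estimates below are uniform over adversaries, and we use $T=O(N^2)$. Extend $\Pa^\pm$ to include the records and the selected index. Let $\Pa^\circ$ be the law in world $+1$, modified so that the trial actions and all records are computed from $s^-$.

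Each recorded quantity changes by $O(1/N)$ between $s^+$ and $s^-$. So does the log-probability of the actions in a trial block. The chain rule for relative entropy gives
\[
\mathrm{KL}(\Pa^+\|\,\Pa^\circ)=O\big(T\cdot N^{-2}T^{-1/2}\big)+O\big(T^{3/4}N^{-2}\big)=o(1).
\]
By Pinsker's inequality, for every event $E$,
\begin{equation}\label{eq:hybrid}
\Pa^+(E)-e^\epsilon\Pa^-(E)\le\E^-(\Lambda-e^\epsilon)_++o(1),\qquad\Lambda=d\Pa^\circ/d\Pa^- .
\end{equation}
The trial and the selection have the same law under $\Pa^\circ$ and $\Pa^-$. Condition on them, and work under $\Pa^-$. If no candidate is selected, then $\Lambda=1$. If candidate $i$ is selected, then $\Lambda=\prod_b(1+X_b)$, where for each control block that is played
\[
X_b=\frac{\pi_i(a\cc s^+)}{\pi_i(a\cc s^-)}-1=\frac1ND_w\log\pi_i(a\cc s^-)+O(N^{-2}),\qquad w=N(s^+-s^-),
\]
and $X_b=0$ after stopping. Given the past, the adversary generates $(s^-,w)$ in block $b$ from a causal kernel. So $X_b$ has conditional mean zero, and by the definition of a charge its conditional variance satisfies
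\[
v_b\le N^{-2}\,\E^-[c_i(s^-,a)\mid\text{past}]+O(N^{-3}).
\]
The recorded charges minus their conditional means are martingale differences with total variance $O(T^{3/2})=o(N^4)$. By Kolmogorov's maximal inequality, all their partial sums are $o(N^2)$ with probability $1-o(1)$. The records preceding the last block played sum to at most $\mu_i^2N^2$, and that block has $v_b=O(N^{-2})$. Thus, for each $\gamma>0$, we have $\Pa^-(\sum_bv_b>\mu_i^2+\gamma)\to0$ uniformly in $\mu_i$.

Apply Lemma~\ref{lem:clt} with $\gamma$ arbitrarily small and average over the selection. The right side of \eqref{eq:hybrid} is at most $(1-1/m)\delta+o(1)$, which is at most $\delta$ for large $N$. \qed

\section{Utility Analysis Proofs}\label{app:utility}

\subsection{The Reward of Algorithm~\ref{alg}}

Let $R_i^N$ and $C_i^N$ be the long-run means of $\bar r$ and $c_i$ when blocks of candidate $i$ are played repeatedly. The average over $k$ blocks of a statistic bounded by $L$ has mean-square error $O(L^2/k)$ about its long-run mean, from any starting state. In the episodic case this holds because blocks are independent. In the continuing case, averaging Assumption~\ref{ass:co} gives
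\begin{equation}\label{eq:doeblin}
\alpha\nu\le P(\cdot\mid z,a)\le\nu/\alpha .
\end{equation}
Each block then starts afresh from $\nu$ with probability $\alpha$, so dependence between blocks decays geometrically.

Call a pair $(R,B)$ \emph{available} if for every $\gamma>0$ some listed candidate $i$ has $\liminf_NR_i^N\ge R-\gamma$ and $\limsup_NC_i^N/H_i\le B+\gamma$.

\begin{lemma}\label{lem:ach}
Let $\omega\ge0$. If $(V_H(B)-\omega,B)$ is available for every finite $B\ge0$, then the expected average reward of Algorithm~\ref{alg} is at least $U_H(\kappa,\epsilon,\delta)-\omega-o(1)$.
\end{lemma}

\begin{proof}
The trial takes $o(T)$ steps. Each of its estimates has mean-square error $O(T^{-1/4})$. By Chebyshev's inequality, with probability $1-o(1)$ all of them are within $T^{-1/10}$ of $R_i^N$ and $C_i^N$. On this event,
\[
\mu_i^2N^2\ge (T/H_i)\,C_i^N-T^{9/10}+N^2/m .
\]
Imagine that the control phase is never stopped. Charges are nonnegative, so each partial sum of the true charges is at most their total, which is at most $(T/H_i)C_i^N+O_P(\sqrt T\log T)$. The partial sums of the noise are uniformly $O_P(T^{3/4})$. Since $N^2/m\gg T^{9/10}$, the stopping rule fires with probability $o(1)$. Up to $o(1)$, the algorithm therefore earns at least $\sum_iq'_iR_i^N$ for any $q'$ that is feasible in the selection step whenever the estimates are accurate.

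Suppose $\kappa>0$, and let $M$ satisfy $\E\,\delta_\epsilon(M)\le\delta$. The mean of a bounded random vector in $\R^2$ lies in the convex hull of its range. So we may take $M$ finitely valued without changing $\E\,\delta_\epsilon(M)$ or $\E\,V_H(M^2/\kappa)$. By replacing $M$ with $0$ with arbitrarily small probability, we make the constraint strict. For each value $\mu$ of $M$, take a candidate witnessing the availability of $(V_H(\mu^2/\kappa)-\omega,\mu^2/\kappa)$, and give it weight $\Pa(M=\mu)$. When the estimates are accurate, this candidate has $\mu_i^2\le\mu^2+\kappa\gamma+o(1)$. For small $\gamma$ and large $N$ the weights are feasible, and they earn at least $\E\,V_H(M^2/\kappa)-\omega-\gamma-o(1)$.

If $\kappa=0$, then $\mu_i\to0$ for every fixed candidate. Each one is eventually feasible with weight one, and we let $B\to\infty$.
\end{proof}

\subsection{The Upper Bound for Every Agent}

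We allow the agent extra information: after each episode it is told that episode's $\theta_{1:H}$. In Definition~\ref{def:dp}, the adversary supplies this information, and it is the same in both worlds.

\begin{proposition}\label{prop:conv}
Under Assumption~\ref{ass:ep}, every such $(\epsilon,\delta)$-private agent has expected average reward at most $U_H(\kappa,\epsilon,\delta)+o(1)$. Without privacy, the reward is at most $V_H(\infty)+o(1)$.
\end{proposition}

Fix $\eta\in(0,1/4)$ and put $\tau=N^{-3/5}$. All estimates in this subsection are uniform over agents and episodes, with constants that may depend on $\eta$.

\paragraph{Step 1: smoothing.}
Let $\Gamma:\R^d\to\R^{d\times d}$ be smooth and compactly supported, with $\Gamma=\Sigma^{1/2}$ on $\Theta$. Choose $L$ so that a standard Gaussian vector in $\R^d$ has norm at most $L$ with probability $p_L$, where $p_L^H>1-\eta$. Let $Z_1,\dots,Z_H$ be independent copies of this vector conditioned on that event. Let $\tilde p$ be the causal kernel of $(\theta,x)$, where $\theta$ is generated by $p$ and
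\begin{equation}\label{eq:x}
x_h=\theta_h+N^{-1/2}\,\Gamma(\theta_h)Z_h .
\end{equation}
Call a causal kernel for $(\theta,x,w)$, with $w\in W^H$, \emph{admissible} if its $(\theta,x)$-marginal is $\tilde p$.

Let $\zeta$ be a probability density on $\R^{dH}$ such that $\sqrt\zeta$ is smooth and compactly supported. Let $u,u'$ be independent with density $\zeta$. Write $\lfloor\cdot\rfloor$ for coordinatewise rounding down to $N^{-1}\mathbb Z$. Extend any policy $\pi$ on $\St_N^H$ to the whole lattice by treating points outside $\Delta$ as a fixed histogram. Define
\[
\bar\pi(a\cc x)=\E\,\pi\big(a\cc\lfloor x+\tau u+\tau u'\rfloor\big),\qquad\pi'=(1-\eta)\bar\pi+\eta|\A|^{-H}.
\]
These are smooth policies, and their derivatives of order $k$ are $O(\tau^{-k})$. Put
\[
\tilde J(\pi')=\sup_{F\text{ admissible}}\ip{F}{(D_w\pi')^2/\pi'}=O(\tau^{-2}),
\]
where $\pi'$ is evaluated at $x$.

\begin{lemma}\label{lem:lift}
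Let $\pi''(a\cc\theta)=\E_Z\,\pi'(a\cc x)$, with $x$ given by \eqref{eq:x}. Then $\pi''$ is regular, $R(\pi'')\ge(1-\eta)\ip{\tilde p}{\bar\pi\,\bar r}$ with $\bar r$ evaluated at $\theta$, and $J(\pi'')\le(1+o(1))\tilde J(\pi')$.
\end{lemma}

\begin{proof}
The first two claims follow from the definitions. By the chain rule, $D_w\pi''(a\cc\theta)=\E_ZD_v\pi'(a\cc x)$, where $v_h=w_h+N^{-1/2}(D_{w_h}\Gamma)(\theta_h)Z_h$. The convex hull of $W$ contains a ball about $0$, so it contains $v_h/\lambda$ for some deterministic $\lambda=1+O(N^{-1/2})$. Draw $w'_h\in W$ with conditional mean $v_h/\lambda$, independently over $h$. The Cauchy--Schwarz inequality gives
\[
\frac{(D_w\pi'')^2}{\pi''}\le\lambda^2\,\E_{Z,w'}\frac{(D_{w'}\pi')^2}{\pi'} .
\]
If $(\theta,w)$ is generated by a perturbation of $p$, then the kernel of $(\theta,x,w')$ is admissible. Integrating proves the last claim.
\end{proof}

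\paragraph{Step 2: probes.}
Given an admissible $F$, generate $(\theta,x,w)$ from $F$. Independently draw $u,u'$ and a fair sign $\xi$, and put
\[
y=x+\tau u+\tau u'+\frac{\xi w}{2N},\qquad s=\lfloor y\rfloor .
\]
Let $P_F$ be the resulting causal kernel of $(\theta,s)$. Let $P_N=p(d\theta\cc a)\prod_h\mathrm{Mult}_N(s_h\mid\theta_h)$ be the true one. Note that $|s-\theta|=O(N^{-1/2})$ under $P_F$, so $s\in\St_N^H$ for large $N$.

\begin{lemma}\label{lem:dom}
For all large $N$ and all admissible $F$, we have $(1-\eta)P_F\le P_N$.
\end{lemma}

\begin{proof}
Let $k$ be the density of $\tau(u+u')$, and let $k^*(z)=\max_{w\in W^H}k(z-w/(2N))$. The function $k^*$ is supported in a ball of radius $O(\tau)$, and its integral is $1+O(1/(N\tau))=1+o(1)$. Let $f_\theta$ be the density of $x$ given $\theta$. Since $W$ is symmetric, for each $a$ the law of $(\theta,y)$ is at most $p(d\theta\cc a)\,(f_\theta*k^*)(y)\,dy$.

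The density $f_\theta$ is supported where $\sqrt N|x-\theta|=O(1)$, and there it equals $p_L^{-H}\prod_h\varphi_{\theta_h,\Sigma(\theta_h)/N}(x_h)$. Because $\tau=o(N^{-1/2})$, these Gaussian densities change by a factor $1+o(1)$ over distances $O(\tau)$ from that region. Integrating $y$ over a rounding cell and applying \eqref{eq:llt} gives $P_F\le(1+o(1))p_L^{-H}P_N$.
\end{proof}

\paragraph{Step 3: the adversary.}
In episode $b$ the adversary chooses an admissible $F_b$, as described below, and draws a fair sign $\sigma_b$.

With probability $1-\eta$ it \emph{probes}. It generates $(\theta,x,w,u,u')$ as in Step 2 and submits
\[
s^\pm=\big\lfloor x+\tau u+\tau u'\pm\sigma_bw/(2N)\big\rfloor .
\]
These sequences differ by exactly $\sigma_bw/N$, so the submission is legal. The agent receives $\lfloor y\rfloor$ with sign $\xi_b=\beta\sigma_b$. With probability $\eta$, the adversary instead generates $(\theta,s)$ from $(P_N-(1-\eta)P_{F_b})/\eta$, which is a causal kernel by Lemma~\ref{lem:dom}, and submits $s^+=s^-=s$. In both cases it reveals $\theta$ after the episode. In either world, the agent thus interacts with exactly the true process.

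Let $\cC_b$ be generated by the following data from episodes $1,\dots,b$: which episodes were probed, $(\theta,x,w,u,a)$ for the probed ones, and $(\theta,s,a)$ for the others. Let $\cG_b$ also contain $y$ for the probed ones. The adversary knows $\cC_b$, and $\cG_b$ contains everything that the agent has seen and done. The variables $u'$ and $\xi$ are not included in either.

Let $\varpi_b$ be the policy that the agent follows in episode $b$, conditionally on $\cG_{b-1}$. Let $\pi_b=\E[\varpi_b\mid\cC_{b-1}]$. The adversary chooses $F_b$ so that
\begin{equation}\label{eq:j}
j_b:=\ip{F_b}{(D_w\pi_b')^2/\pi_b'}\ \ge\ (1-\eta)\tilde J(\pi_b').
\end{equation}
It takes the first such kernel from a fixed countable weakly dense set of admissible kernels, so $F_b$ is $\cC_{b-1}$-measurable. By induction on $b$, the joint law of $\cG_b$ and $\xi_{1:b}$ is the same in both worlds. In particular, the adversary can compute $\pi_b$ without knowing $\beta$. Put
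\[
M^2=N^{-2}\sum_{b\le n}j_b .
\]

\begin{lemma}\label{lem:leak}
If the agent is $(\epsilon,\delta)$-private, then $\E\,\delta_\epsilon(M)\le\delta+\eta+o(1)$.
\end{lemma}

\begin{proof}
Choose $M_0$ with $\delta_\epsilon(M_0)\ge1-\eta$. Call episode $b$ \emph{active} if $\sum_{k\le b}j_k\le M_0^2N^2$. This event belongs to $\cC_{b-1}$. All sums in this proof run over active episodes. Put $\hat M^2=N^{-2}\sum j_b\le M_0^2$. Since $j_b=O(\tau^{-2})=o(N^2)$, we have $\hat M=\min\{M,M_0\}+o(1)$. It suffices to prove $\E\,\delta_\epsilon(\hat M)\le\delta+o(1)$.

Let $\psi_b=D_w\log\pi'_b(a\cc x)$ in a probed episode, and $\psi_b=0$ otherwise. Inside $\ip{F_b}{\cdot}$, the symbol $\psi_b$ denotes this function of $(x,w,a)$. Since $\pi_b'\ge\eta|\A|^{-H}$,
\begin{equation}\label{eq:psi}
|\psi_b|=O(1/\tau),\qquad\ip{F_b}{\psi_b^2}=O(j_b),\qquad\ip{F_b}{|\psi_b|}=O(\sqrt{j_b}).
\end{equation}
With an independent standard normal $Z$, the adversary computes
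\[
S=\frac1N\sum\sigma_b\psi_b+\Big(\hat M^2-\frac1{N^2}\sum\psi_b^2\Big)_+^{1/2}Z .
\]
We determine the law of $S$ given $\cG_n$.

\emph{(a) The signs are conditionally independent and nearly fair.}
In a probed episode, change variables from $u'$ to $\bar u=(y-x-\tau u)/\tau$. The agent's behaviour and the kernels $F_b$ depend only on variables in $\cG_n$. Hence the only factor of the joint law that involves $\xi_b$ is $\zeta_{\xi_b}$, where $\zeta_\pm=\zeta(\bar u\mp w/(2N\tau))$. Given $\cG_n$, the signs are therefore independent, with means
\[
\lambda_b=\frac{\zeta_+-\zeta_-}{\zeta_++\zeta_-}
\]
in probed episodes and $\lambda_b=0$ in the others. Each $\lambda_b$ is $\cG_b$-measurable. Bounding $\varpi_b$ by $1$ in the joint law gives
\[
\E[\lambda_b^2\psi_b^2\mid\cG_{b-1}]\le\ip{F_b}{\psi_b^2}\,\max_w\int\frac{|\zeta_+-\zeta_-|}2\,d\bar u=O\Big(\frac{j_b}{N\tau}\Big).
\]
Consequently
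\begin{equation}\label{eq:bias}
\E\sum\lambda_b^2\psi_b^2=o(N^2).
\end{equation}

\emph{(b) The variance.}
Given $\xi_b$, the policy $\pi_b$ averaged over $u,u'$ is $\bar\pi_b(a\cc x+\xi_bw/(2N))$, which equals $\bar\pi_b(a\cc x)+O(1/(N\tau))$. By \eqref{eq:psi} and $(1-\eta)\bar\pi_b\le\pi_b'$, we get $\E[\psi_b^2\mid\cC_{b-1}]\le(1+o(1))j_b$. Also $\E\sum\psi_b^4=O(N^2/\tau^2)=o(N^4)$. Orthogonality of martingale differences gives $N^{-2}\sum\psi_b^2\le\hat M^2+o_P(1)$. Together with \eqref{eq:bias}, this yields
\begin{equation}\label{eq:var}
\mathrm{Var}(S\mid\cG_n)=\hat M^2+o_P(1).
\end{equation}

\emph{(c) The mean.}
We have $\E[S\mid\cG_n]=\beta N^{-1}\sum\lambda_b\psi_b$. This depends on the policies $\varpi_b$, whereas $j_b$ was computed from $\pi_b$. We compare the two through the $\cC_b$-measurable statistic
\[
\chi_b=-\tau^{-1}\psi_b\,D_w\log\zeta(u),
\]
taken to be zero in an episode that is not probed. Since $\int(D_w\zeta)^2/\zeta<\infty$, the bounds \eqref{eq:psi} give $\E\sum\chi_b^2=O(N^2/\tau^2)=o(N^4)$. Write $x^\pm=x\pm w/(2N)$. Averaging over $\xi_b$, and differentiating the convolution that defines $\bar\varpi_b$, gives the identities
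\begin{align*}
2N\,\E[\xi_b\psi_b\mid\cG_{b-1}]&=(1-\eta)\,\big\langle F_b,\ \psi_b\,N\big(\bar\varpi_b(a\cc x^+)-\bar\varpi_b(a\cc x^-)\big)\big\rangle,\\
\E[\chi_b\mid\cG_{b-1}]&=(1-\eta)\,\big\langle F_b,\ \psi_b\,\tfrac12\big(D_w\bar\varpi_b(a\cc x^+)+D_w\bar\varpi_b(a\cc x^-)\big)\big\rangle .
\end{align*}
Expand both about $x$. The differences are symmetric, the third derivatives are $O(\tau^{-3})$, and $\tau^{-3}N^{-2}=N^{-1/5}$. So both right sides equal
\begin{equation}\label{eq:common}
(1-\eta)\ip{F_b}{\psi_bD_w\bar\varpi_b}+O\big(N^{-1/5}\sqrt{j_b}\big).
\end{equation}
The errors sum to $o(N^2)$, because $\sum\sqrt{j_b}\le(n\sum j_b)^{1/2}=O(N^2)$. The main term of \eqref{eq:common} is linear in $\varpi_b$, so its conditional mean given $\cC_{b-1}$ is $\ip{F_b}{\psi_bD_w\pi_b'}=j_b$. Writing $\approx$ for equality up to $o_P(N^2)$, we obtain
\[
2N\sum\lambda_b\psi_b\approx2N\sum\E[\xi_b\psi_b\mid\cG_{b-1}]\approx\sum\E[\chi_b\mid\cG_{b-1}]\approx\sum\chi_b\approx\sum\E[\chi_b\mid\cC_{b-1}]\approx\sum j_b .
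\]
The first step uses \eqref{eq:bias} and orthogonality of martingale differences. The third and fourth use the bound on $\E\sum\chi_b^2$ in the same way, once in each filtration. The other two use \eqref{eq:common}. Hence
\begin{equation}\label{eq:mean}
\E[S\mid\cG_n]=\beta\hat M^2/2+o_P(1).
\end{equation}

\emph{(d) The test.}
Given $\cG_n$, the statistic $S$ is a Gaussian term plus a sum of independent terms. The third absolute central moments of the latter sum to $O(N^{-3}\sum|\psi_b|^3)$, which has expectation $O(1/(N\tau))=o(1)$. Lindeberg's replacement argument, together with \eqref{eq:var} and \eqref{eq:mean}, gives
\[
\E^\beta f(S)=\E f(\beta\hat M^2/2+\hat MZ)+o(1)
\]
for every bounded $f$ with three bounded derivatives. Because $\epsilon>0$, the laws $\mathcal N(\pm\mu^2/2,\mu^2)$ have densities near $\epsilon$ that are bounded uniformly in $\mu\ge0$. The relation therefore extends to the indicator of $(\epsilon,\infty)$. The law of $\hat M$ is the same in both worlds, so
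\[
\delta\ge\Pa^+(S>\epsilon)-e^\epsilon\,\Pa^-(S>\epsilon)=\E\,\delta_\epsilon(\hat M)+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
The agent's expected reward against this adversary equals its true expected reward. In a probed episode, $|s-\theta|=o(1)$, and given $\cC_{b-1}$ the law of $(\theta,x,a)$ is within $o(1)$ of $\tilde p\,\bar\pi_b$ in total variation. By Lemma~\ref{lem:lift}, \eqref{eq:j} and \eqref{eq:scale}, the average reward in episode $b$ has conditional mean at most
\[
R(\pi_b'')+\eta+o(1)\le V_H\Big(\frac{j_b}{(1-2\eta)H}\Big)+\eta+o(1)\le V_H(j_b/H)+3\eta+o(1).
\]
Average over $b$ and use concavity. The expected average reward is at most $\E\,V_H(M^2N^2/T)+3\eta+o(1)$. Privacy has not been used so far and $\eta$ is arbitrary, so this proves the bound $V_H(\infty)+o(1)$ for all agents. That settles the case $\kappa=0$.

If $\kappa>0$ and the agent is private, Lemma~\ref{lem:leak} and \eqref{eq:scale} bound the reward by
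\[
U_H(\kappa,\epsilon,\delta+2\eta)+3\eta+o(1)\le U_H(\kappa,\epsilon,\delta)+2\eta/\delta+3\eta+o(1).
\]
Let $N\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:episodic}}

Proposition~\ref{prop:conv} gives the upper bound. For a fixed candidate, $s-\theta\to0$ in probability and uniform continuity give $R_i^N\to R(\pi_i)$ and $C_i^N\to\ip{p}{\pi_ic_i}$. Both limits are continuous in the candidate under the uniform norm. By Lemma~\ref{lem:charge} and the density of the list, $(V_H(B),B)$ is available for every finite $B$. Lemma~\ref{lem:ach} and Theorem~\ref{thm:privacy} give the matching lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:continuing}}

\paragraph{Lower bound.}
By \eqref{eq:doeblin}, after $k-1$ uniformly random actions from any state, the hidden state has law $(1-\rho)\nu+\rho\nu'$ for some law $\nu'$, where $\rho=(1-\alpha)^{k-1}$. After one more such action, its law lies between $(1-\rho)\nu$ and $(1+\rho/\alpha)\nu$. Choose $k=O(\log H)$ with $\rho/\alpha\le1/H$.

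Let $(\pi,c)$ be a candidate of length $H$. Precede $\pi$ by $k$ uniformly random actions. The resulting policy is regular, and conditioning on the first $k$ steps shows that $c$ is still a charge for it. From any starting state, its mean reward per step is at least $\frac{H}{H+k}(1-\frac1H)R(\pi)-o(1)$. Since $c\ge0$, its mean charge per step is at most
\[
\frac{1+1/H}{H+k}\ip{p}{\pi c}+o(1)\le\frac{\ip{p}{\pi c}}H+o(1).
\]
These means are continuous in the candidate, uniformly in the starting state and in $N$. By Lemma~\ref{lem:charge} and density, $(V_H(B)-O(\log H/H),B)$ is available for every finite $B$. By Lemma~\ref{lem:ach}, Algorithm~\ref{alg} earns at least $U_H-O(\log H/H)-o(1)$.

\paragraph{Upper bound.}
Write $P=\alpha\nu+(1-\alpha)P'$. From an agent $\mathscr A$ for the continuing process we build an agent $\mathscr B$ for $\lceil T/H\rceil$ episodes, of the kind allowed in Proposition~\ref{prop:conv}.

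The agent $\mathscr B$ runs $\mathscr A$ on a simulated process, whose initial state and first histogram it draws itself. At each simulated transition it tosses a coin that lands heads with probability $\alpha$. On tails, it draws the next hidden state from $P'$ and samples a histogram for $\mathscr A$. On heads, it passes the next real episode to $\mathscr A$ and copies the actions of $\mathscr A$. After that episode it learns $\theta_{1:H}$, draws $z_H$ from its conditional law given $\theta_{1:H}$ and the actions, and resumes the simulation. Once $\mathscr A$ has taken $T$ steps, $\mathscr B$ plays a fixed action.

The agent $\mathscr A$ sees exactly the continuing process. The expected number of simulated steps is at most $1+\lceil T/H\rceil/\alpha$, so the average reward of $\mathscr A$ exceeds that of $\mathscr B$ by at most $O(1/H)+o(1)$. An adversary against $\mathscr B$, combined with the simulation, is an adversary against $\mathscr A$. Hence $\mathscr B$ is private whenever $\mathscr A$ is. Proposition~\ref{prop:conv} gives $\limsup_N\OPT_N\le U_H+O(1/H)$, and privacy is not needed for this when $\kappa=0$.

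Both bounds hold for every $H\ge2$, with constants depending only on $\alpha$. Letting $H\to\infty$ shows that $\OPT_N$ and the reward of Algorithm~\ref{alg} converge to a common limit, which satisfies the stated inequality. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}

Here $c$ and $C$ denote positive constants that may change from line to line. Let $\mathrm{gap}(\theta,a)=\max_{a'}Q(\theta,a')-Q(\theta,a)$. Telescoping the optimality equation shows that, for any agent or policy run for $k$ steps,
\begin{equation}\label{eq:gap}
\rho^*-\frac1k\sum_{t\le k}\E\,r(\theta_t,a_t)=\frac1k\sum_{t\le k}\E\,\mathrm{gap}(\theta_t,a_t)+O(1/k).
\end{equation}
Replacing $\theta_t$ by $s_t$ in the reward changes it by $o(1)$ in expectation.

\paragraph{The loss is $O(\kappa^2)$.}
The set $\Theta$ is compact and $\nabla g\ne0$ at the zeros of $g$. Hence $\{\theta\in\Theta:|g(\theta)|\le x\}$ has volume at most $Cx$ for all $x>0$. Let $\pi$ play action $1$ at step $h$ with probability $1/(1+e^{-Bg(\theta_h)})$. Its expected gap per step is at most $C\int_\Theta|g|e^{-B|g|}\le C/B^2$. Under any perturbation, the scores of the successive steps are martingale differences. Therefore $J(\pi)/H\le CB^2\int_\Theta e^{-B|g|}\le CB$.

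By \eqref{eq:gap} and a rescaling of $B$, we get $V_H(B)\ge\rho^*-C/B^2-O(1/H)$. Take $M$ to be the constant solving $\delta_\epsilon(M)=\delta$, and let $H\to\infty$ in Theorem~\ref{thm:continuing}. The loss is at most $C\kappa^2$, and it is trivially at most $1$.

\paragraph{A two-point inequality.}
Near an interior zero of $g$ we have $D_eg\ge c$ for some $e\in W$. By the implicit function theorem, for every small $\ell>0$ there is a set $E_\ell$ of volume at least $c\ell$ with the following property. For $\theta\in E_\ell$, the segment from $\theta$ to $\theta+\ell e$ lies in $\Theta$, with $g(\theta)\le-c\ell$ and $g(\theta+\ell e)\ge c\ell$. Suppose that, given the past, action $1$ is played with probability $f(\theta_t)$. The density of $\theta_t$ is bounded below, so the conditional expected gap is at least
\begin{equation}\label{eq:two}
c\ell\int_{E_\ell}\big(1-[f(\theta+\ell e)-f(\theta)]\big)\,d\theta .
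\end{equation}

\paragraph{The loss is $\Omega(\min\{1,\kappa^2\})$.}
Let $\pi$ be regular with $J(\pi)\le HB$. Let $f_h$ be the probability $\pi_h(1\mid\cdot)$, viewed as a function of $\theta_h$ with the past fixed. Use the perturbation $w_h=\pm e$ with independent fair signs. It gives $J(\pi)\ge\sum_h\E(\partial_h\log\pi)^2$, where $\partial_h$ differentiates in $\theta_h$ along $e$. The terms of $\partial_h\log\pi=\sum_{k\ge h}\partial_h\log\pi_k$ are martingale differences. Keeping only $k=h$,
\[
HB\ge\sum_h\E\frac{(D_ef_h)^2}{f_h(1-f_h)}\ge c\sum_h\E\int_\Theta(D_ef_h)^2 .
\]
By the Cauchy--Schwarz inequality, $\int_{E_\ell}[f_h(\theta+\ell e)-f_h(\theta)]^2d\theta\le\ell^2\int_\Theta(D_ef_h)^2$. Using $1-x\ge(1-x^2)/2$ in \eqref{eq:two}, the average gap is at least $c\ell\,(c\ell-C\ell^2B)$. Taking $\ell$ to be a small multiple of $1/(1+B)$ gives
\[
V_H(B)\le\rho^*-c/(1+B)^2+O(1/H),
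\]
uniformly in $B$. Let $\mu_0$ solve $\delta_\epsilon(\mu_0)=(1+\delta)/2$. If $\E\,\delta_\epsilon(M)\le\delta$, Markov's inequality gives $\Pa(M\le\mu_0)\ge(1-\delta)/(1+\delta)$. By Theorem~\ref{thm:continuing}, the loss is at least $c/(1+\mu_0^2/\kappa)^2\ge c\min\{1,\kappa^2\}$.

\paragraph{State privatization.}
Let $P_1,P_2$ be the output laws of $\mathcal M$ on two neighbouring histograms. An adversary may submit this pair at all $T$ steps, so privacy implies
\[
\Big(\int\sqrt{dP_1\,dP_2}\Big)^T\ge\int\min\{dP_1^{\otimes T},dP_2^{\otimes T}\}\ge e^{-\epsilon}(1-\delta).
\]
The squared Hellinger distance between $P_1$ and $P_2$ is thus at most $C/T$, and their total variation distance is at most $C/\sqrt T$. Samples of size $N$ from $\theta$ and from $\theta+\ell e$ can be coupled to differ in $N\ell$ individuals on average. For a state-privatizing agent, the triangle inequality therefore gives $|f(\theta+\ell e)-f(\theta)|\le CN\ell/\sqrt T$, whatever the past. This is at most $1/2$ when $\ell$ is a small multiple of $\min\{1,\sqrt\kappa\}$ and $N$ is large. By \eqref{eq:two} and \eqref{eq:gap}, the loss is at least $c\min\{1,\kappa\}-o(1)$. \qed

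\end{document}
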